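\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\Csub}{\mathcal{C}_{\mathrm{sub}}}
\newcommand{\PSsub}{P_{S,\mathrm{sub}}}
\newcommand{\PSord}{P_{S,\mathrm{ord}}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{When a Secret Reading Order Helps in Code-Based Message Authentication: A Threshold for Random Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

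\begin{abstract}
We study authentication codes whose tag consists of $l_t$ masked coordinates of a codeword of a binary linear $(n,l_s)$ code. Liu and Mahdavifar showed that reading these coordinates in a secret order, at the price of about $\log_2(l_t!)$ key bits, never gives a larger substitution probability than reading them in a fixed public order. We ask when the secret order gives a smaller one, and we find the threshold for random linear codes of rate at most $1/2$. The two substitution probabilities are exactly equal except with probability at most $Ce^{-cl_s/l_t}$, where $c,C>0$ are absolute constants. As $l_s\to\infty$, the probability of equality tends to one if and only if $l_t/l_s\to0$, and it tends to zero if $l_t/l_s\to\infty$. Thus, the threshold is the source length, whatever the blocklength. The main step is a bound on the number of binary words that contain some nonconstant subsequence unusually often. We also give a weight-distribution condition under which a given code has a public order as good as the secret one. For $2\leq l_t<n$, the first-order Reed--Muller subcode has no such order.
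\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} authentication code lets two parties who share a secret key detect forged messages, even when the forger has unlimited computing power \cite{gilbert,simmons}. This security is paid for in key bits, so each part of the key should contribute to the guarantee. In this paper, we examine one part of the key in the code-based constructions of Liu and Mahdavifar \cite{LM}.

In these constructions, a source of $l_s$ bits is encoded by a binary linear code of length $n$, and the tag is formed by masking $l_t$ secretly chosen bits of the codeword. The \emph{subset selector} lists the chosen bits from left to right. The \emph{ordered selector} lists them in a secret random order, which adds about $\log_2(l_t!)$ bits to the key. When $l_t$ is proportional to $n$, these bits make up almost the entire key. The two selectors have the same impersonation probability, and their substitution probabilities satisfy $\PSord\leq\PSsub$.

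Two computations in \cite[Sec.~VII-A]{LM} point in opposite directions. For the $(8,3)$ first-order Reed--Muller (RM) subcode, the inequality is strict under every coordinate order at each tested tag length. For one randomly drawn $(128,7)$ subcode and $l_t=8$, it is an equality. We ask whether the second outcome is a coincidence. In other words, for a typical code, how long must the tag be before the secret order lowers the substitution probability at all?

For short tags, equality means that a best forgery complements all or none of the tag bits and uses a most imbalanced codeword. There are close competitors. If we complement the second half of an imbalanced word, we obtain a word that is equally likely to belong to a random code. It is typically almost balanced, yet the subset selector often reads it as a block of ones followed by a block of zeros. Every other way of cutting the word gives another competitor. Excluding all of them up to the threshold requires estimates that lose only a constant factor in probability.

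\subsection{Related Work}

The masked single-coordinate construction is due to \cite{ding}. The subset selector was introduced for RM subcodes in \cite{LMisit}. In \cite{LM}, $\PSsub$ is placed between $\PSord$ and a weight-set bound of at least $1/(l_t+1)$, and some coordinate order is shown to meet the upper bound. Our question concerns the lower bound.

The quantity behind $\PSsub$ is the number of occurrences of a pattern as a subsequence of a word. For one pattern in a random word, this number is asymptotically normal when the pattern is fixed \cite{FSV} or has length $o(n^{1/3})$ \cite{JS}. The closest result in spirit is that of Atashpendar \emph{et al.} \cite{AMRR}, who show that the constant patterns maximize its variance for a fixed pattern length and $n\to\infty$. Fixed patterns in quasirandom words are studied in \cite{HKP}, random patterns of linear length in \cite{JP}, and extremal questions on the most frequent subsequence in \cite{fang}. Here we must control all $2^{l_t}$ patterns at once, on events of probability about $2^{-l_s}$, with $l_t$ up to a constant fraction of $n$. We are not aware of an earlier estimate of this kind.

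Our proof borrows three ideas. Embeddings are encoded by skip counts, as in \cite{JP}. A nonlinear function is controlled by a small family of linear ones, as in the theory of nonlinear large deviations \cite{CD}. The size of this family is measured by covering at all dyadic scales, as in \cite{FS}.

\subsection{Our Contributions}

Our results are as follows, where $c,C>0$ denote absolute constants.

\begin{itemize}
\item \emph{Short tags.} For a random subcode with $l_s\leq n/2$, we have $\PSsub=\PSord$ with probability at least $1-Ce^{-cl_s/l_t}$. When equality holds, the secret order can be removed from the key without changing either deception probability.

\item \emph{The threshold.} For the same ensemble and $l_s\to\infty$, the probability of equality tends to one if and only if $l_t/l_s\to0$. It tends to zero if $l_t/l_s\to\infty$.

\item \emph{Given subcodes.} For any subcode with maximum imbalance in $(0,0.9]$, we bound the fraction of coordinate orders with $\PSsub>\PSord$ in terms of its weight distribution. For the first-order RM subcode and $2\leq l_t<n$, every order has $\PSsub>\PSord$.
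\end{itemize}

Section~\ref{sec:prelim} recalls the two selectors. In Section~\ref{sec:count}, we count the words with a frequent nonconstant pattern (Theorem~\ref{thm:count}). In Section~\ref{sec:long}, we show that such patterns appear once the tag is long (Proposition~\ref{prop:long}). Section~\ref{sec:codes} derives the threshold (Theorem~\ref{thm:main}) and the results for given subcodes (Corollaries~\ref{cor:given} and~\ref{cor:rm}). Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

In this section, we recall the results of \cite{LM} that we use and fix our conventions.

\subsection{The Subset and Ordered Selectors}

Let $\Csub$ be a binary linear $(n,l_s)$ code that excludes the all-ones vector. Following \cite{LM}, we call it a subcode. Let $1\leq l_t<n$. The key of the subset selector is a uniform $l_t$-subset of $[n]=\{1,\ldots,n\}$ together with a uniform $l_t$-bit mask. The tag is the sum of the mask and the selected codeword bits, taken in increasing coordinate order. The key of the ordered selector also contains a uniform permutation, which is applied to the selected bits. The substitution probability is the largest probability that an adversary who sees one valid source--tag pair produces a valid pair for another source.

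An \emph{embedding} of a pattern $\tv$ in a word $\xv$ is an increasing sequence of coordinates at which $\xv$ reads $\tv$. Let $N(\xv,\tv)$ be the number of embeddings. By \cite[Thm.~6]{LM},
\begin{equation}
\PSsub=\binom{n}{l_t}^{-1}\max_{\cv\in\Csub\setminus\{\mathbf0\}}\ \max_{\tv\in\{0,1\}^{l_t}}N(\cv,\tv).
\label{eq:sub}
\end{equation}
The \emph{maximum imbalance} $\rho(\Csub)$ is the largest value of $|2\,\mathrm{wt}(\cv)/n-1|$ over the nonzero codewords. Let $w=n(1+\rho(\Csub))/2$, and let $(y)_a$ be the falling factorial. By \cite[Thms.~12 and~14, Prop.~13]{LM},
\begin{equation}
\PSsub\geq\PSord=R_{n,l_t}(w):=\max_{0\leq a\leq l_t}\frac{(w)_a(n-w)_{l_t-a}}{(n)_{l_t}},
\label{eq:ord}
\end{equation}
and $R_{n,l_t}(w)=\binom{w}{l_t}/\binom{n}{l_t}$ if $l_t\leq2w-n$. For any word $\xv$ with $w$ majority bits, the $a$th term in \eqref{eq:ord} is the average of $N(\xv,\tv)/\binom n{l_t}$ over the patterns with $a$ majority bits.

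A \emph{random subcode} is the row space of a uniform binary $l_s\times n$ matrix, conditioned on having dimension $l_s$ and excluding the all-ones vector.

\subsection{Conventions and Standard Tools}

From now on, we write bits as signs $\pm1$ and abbreviate $l=l_t$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set $\binom yd=0$ for integers $y<d$, and we let $M(w):=\sum_{v\geq w}\binom nv$.

Besides Stirling's formula and the Chernoff bound, we use two standard results. First, if $\xv$ is uniform on $\{\pm1\}^\nu$ and changing one coordinate changes $X(\xv)$ by at most $2$, then \cite{mcdiarmid}
\begin{equation}
\E e^{\lambda X}\leq\exp(\lambda\E X+\lambda^2\nu/2).
\label{eq:mcd}
\end{equation}
Second, let $\alpha_0,\ldots,\alpha_w$ sum to zero, let the list $z_0,\ldots,z_w$ have second and third absolute central moments $m_2>0$ and $m_3$, and let $\pi$ be a uniform permutation. Then $\sum_a\alpha_az_{\pi(a)}$ has mean zero and variance $(1+1/w)m_2\|\alpha\|_2^2$. After standardization, its distribution function differs from the normal one by at most \cite{bolthausen}
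\begin{equation}
C\,\frac{\|\alpha\|_\infty}{\|\alpha\|_2}\cdot\frac{m_3}{m_2^{3/2}}.
\label{eq:clt}
\end{equation}

\section{Analysis of Nonconstant Patterns}
\label{sec:count}

In this section, we compare two ways for a word to contain a pattern at least $\binom wl$ times. Exactly $M(w)$ words do so with the all-plus pattern. Let $\mathcal B(w)$ be the set of words $\xv\in\{\pm1\}^n$ such that $N(\xv,\tv)\geq\binom wl$ for some \emph{nonconstant} $\tv\in\{\pm1\}^l$.

\begin{theorem}[Words with a frequent nonconstant pattern]
\label{thm:count}
There are absolute constants $c,C>0$ with the following property. If $w=n(1+\rho)/2$ is an integer, $0<\rho\leq0.9$, and $n\rho^2\geq Cl$, then
\[
|\mathcal B(w)|\leq Ce^{-cn\rho^2/l}M(w).
\]
\end{theorem}

Throughout this section, we use the parameters
\[
p:=l/w,\qquad\kappa:=\rho^2/p,\qquad\lambda:=\operatorname{artanh}\rho.
\]
Since $\kappa\geq n\rho^2/(2l)$, we may assume that $\kappa$ exceeds a large absolute constant. Then $p\leq1/\kappa$ is small and $n\rho^2\geq\kappa$ is large. Also, $\rho\leq\lambda\leq2\rho$ and $\cosh\lambda\geq e^{\rho^2/2}$.

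The proof has two parts. We first show that few words are strongly correlated with a vector that is cheap to describe. We then extract such a vector from any frequent nonconstant pattern.

\subsection{Profiles and Their Cost}

A \emph{profile} is a vector $\phi\in[-1,1]^n$, and its \emph{slack} is $U(\phi):=\sum_i(1-|\phi_i|)$. For each level $h\geq0$ with $n2^{-h}\geq1/\rho^2$, we partition $[n]$ into the $2^h$ \emph{cells} $(jn2^{-h},(j+1)n2^{-h}]$. The cells of the finest level are the \emph{leaves}, and each has at most $3/\rho^2$ coordinates. A cell is \emph{interior} if it is neither the first nor the last of its level. For an interior cell $\mathcal D$, let $\osc_{\mathcal D}\phi$ be the maximum minus the minimum of $\phi$ over $\mathcal D$ and the coordinate that follows $\mathcal D$. The \emph{cost} of $\phi$ is
\[
V(\phi):=\sum_{i<n}|\phi_{i+1}-\phi_i|+\sum_{\mathcal D\text{ interior}}\osc_{\mathcal D}\phi,
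\]
where the second sum runs over all levels.

\begin{lemma}[Correlation with all profiles]
\label{lem:profiles}
There is an absolute constant $C_0$ such that, for every $y\geq0$, all but at most $Ce^{-y}M(w)$ words $\xv$ satisfy
\begin{equation}
\lambda\langle\xv,\phi\rangle+\frac{\rho^2}{4}U(\phi)\leq\lambda\rho n+C_0V(\phi)+y
\quad\text{for every profile }\phi.
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
For $\theta$ uniform on $(0,1)$, replace each $\phi_i$ by $\sgn(\phi_i)\mathbf1\{|\phi_i|>\theta\}$. This is a nondecreasing function of $\phi_i$ with mean $\phi_i$. Hence, every term of \eqref{eq:good} is preserved in expectation, and it suffices to treat $\phi\in\{0,\pm1\}^n$.

Let $S_\nu$ be a sum of $\nu$ independent uniform signs. Under the tilt by $e^{\lambda S_\nu}$, the signs have mean $\rho$. The tilted point probabilities are at most $C/\sqrt\nu$. For $\nu=n$, those within $2/\rho$ of $\rho n$ are at least $c/\sqrt n$. Undoing the tilt and summing gives, for every real $u$,
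\begin{equation}
\Pr\{\lambda S_\nu\geq u\}\leq\frac{Ce^{-u}\cosh^\nu\lambda}{1+\rho\sqrt\nu},
\qquad
2^{-n}M(w)\geq\frac{c\,e^{-\lambda\rho n}\cosh^n\lambda}{1+\rho\sqrt n}.
\label{eq:tails}
\end{equation}

For a leaf $\mathcal D$, let $q_{\mathcal D}$ be the sum of $|\phi_{i+1}-\phi_i|$ over $i\in\mathcal D\setminus\{n\}$, and call $\mathcal D$ \emph{marked} if $q_{\mathcal D}\geq1$. The \emph{type} of $\phi$ consists of $\phi_1$, the numbers $q_{\mathcal D}$, and the value of $\phi$ just after each marked leaf. The type determines $\phi$ on the unmarked leaves. Let $v$ be $\sum_{\mathcal D}q_{\mathcal D}$ plus the number of interior cells that contain a marked leaf. Then $V(\phi)\geq v$.

Fix a type, and let $\xv$ be uniform. Suppose that $\phi$ is nonzero at $\nu$ coordinates of the unmarked leaves. Then $U(\phi)\leq n-\nu$, and these coordinates contribute a copy of $S_\nu$ to $\langle\xv,\phi\rangle$. For a marked leaf, let $X_{\mathcal D}$ be the largest correlation of $\xv$ on $\mathcal D$ with a $\{0,\pm1\}$-vector of total variation at most $q_{\mathcal D}$. By summation by parts, $X_{\mathcal D}$ is at most $1+q_{\mathcal D}$ times the largest absolute partial sum of $\xv$ on $\mathcal D$. Doob's inequality gives $\E X_{\mathcal D}\leq2(1+q_{\mathcal D})\sqrt{|\mathcal D|}$. Since $\lambda^2|\mathcal D|\leq12$, \eqref{eq:mcd} gives $\E e^{\lambda X_{\mathcal D}}\leq e^{Cq_{\mathcal D}}$.

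The variables $S_\nu$ and $X_{\mathcal D}$ are independent. We condition on the latter and apply \eqref{eq:tails}. The probability that some $\phi$ of this type violates \eqref{eq:good} is then at most
\[
\frac{C\cosh^\nu\lambda}{1+\rho\sqrt\nu}\exp\Bigl(-\lambda\rho n-y+\frac{\rho^2(n-\nu)}4-(C_0-C)v\Bigr)
\leq Ce^{-y}\eta^v\,2^{-n}M(w),
\]
where $\eta=e^{C-C_0}$. Here we used $\cosh\lambda\geq e^{\rho^2/2}$ and $(1+\rho\sqrt n)/(1+\rho\sqrt\nu)\leq1+\rho\sqrt{n-\nu}\leq Ce^{\rho^2(n-\nu)/4}$.

It remains to sum $\eta^v$ over the types. Choose $C_0$ so that $\eta\leq1/6$. The choices at one marked leaf have total weight $3\sum_{q\geq1}\eta^q\leq4\eta$. Let $a_j$ be the total weight of the nonempty markings inside an interior cell $j$ levels above the leaves. Then $a_0\leq4\eta^2$ and $a_{j+1}=\eta(2a_j+a_j^2)\leq a_j/2$. Apart from the two end leaves, $[n]$ is partitioned into maximal interior cells, at most two at each level. Hence, the sum is at most $3(1+4\eta)^2\prod_j(1+a_j)^2\leq C$.
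\end{proof}

\subsection{The Profile of a Frequent Pattern}
\label{ssec:profile}

Fix a word $\xv$ and a nonconstant pattern $\tv$ with $N(\xv,\tv)\geq\binom wl$. Suppose that $\tv$ has $b+1$ runs, so that $b\geq1$. We call one longest run \emph{central} and the other $b$ runs \emph{outer}. Let the central run have sign $\epsilon_*$ and length $d\geq l/(b+1)$. Delete one of its letters to obtain $\tv'$. The outer runs keep their identities in $\tv'$, even if $d=1$. Let $I_1<\cdots<I_{l-1}$ be a uniform embedding of $\tv'$ in $\xv$, with $I_0=0$ and $I_l=n+1$. Unless stated otherwise, probabilities in this subsection and in the Appendix refer to this embedding.

Number the runs to the left of the central run by $r=1,2,\ldots$, starting from the left end. Let run $r$ have length $d_r$ and sign $\epsilon_r$. We use the following notation.
\begin{itemize}
\item $Y_r$ is the coordinate of the last letter of run $r$, with $Y_0=0$, and $J_r:=(Y_{r-1},Y_r]$.
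\item For a letter $j$ of run $r$, the \emph{skip} $g_j\geq1$ is the number of $i\in(I_{j-1},I_j]$ with $x_i=\epsilon_r$.
\item $T_r$ is the sum of the skips of run $r$, i.e., the number of $i\in J_r$ with $x_i=\epsilon_r$.
\item $Z_r$ is the longest, possibly empty, suffix of $J_r$ on which the sum of $\epsilon_rx_i$ is at most zero.
\end{itemize}
For the runs to the right of the central run, we make the mirror-image definitions, starting from the right end. The remaining coordinates form the central interval, and $T_*$ is the number of them with $x_i=\epsilon_*$. Note that the skip vector $\gv$ determines the coordinates of all outer letters, and hence $T_*$.

Let $\sigma\in\{\pm1\}^n$ equal $\epsilon_r$ on each $J_r$ and $\epsilon_*$ on the central interval. It agrees with $\xv$ at $W:=T_*+\sum_jg_j$ coordinates. Let $\tilde\sigma$ be $\sigma$ with its entries on every $Z_r$ replaced by zero. We define
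\[
\phi:=\E\tilde\sigma,\qquad\Delta:=p(\E W-w),\qquad\Psi:=pU(\phi),\qquad\Omega:=\Delta+\Psi.
\]
Deleting a letter from $\tv$ is what makes the next inequality hold with no error term.

\begin{lemma}[Correlation of the profile]
\label{lem:corr}
We have $\Delta\geq0$ and $\langle\xv,\phi\rangle\geq\rho n+2\Delta/p$.
\end{lemma}

\begin{proof}
Summing over the skip vectors of all placements of the outer letters gives
\begin{equation}
N(\xv,\tv)=\sum_{\gv}\binom{T_*}{d},\qquad N(\xv,\tv')=\sum_{\gv}\binom{T_*}{d-1}.
\label{eq:sums}
\end{equation}
Next, classify the $l$-subsets of $[w]$ by the increments of their first $l-d$ elements. This writes $\binom wl$ as the sum of $\binom{w-\sum_jg_j}{d}$ over all positive integer vectors $\gv$ of length $l-d$. The function $y\mapsto\binom yd$ is convex on the integers, and hence
\[
\binom{w-\sum_jg_j}{d}\geq\binom{T_*}{d}+\binom{T_*}{d-1}(w-W).
\]
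Summing over the vectors in \eqref{eq:sums} gives $\binom wl\geq N(\xv,\tv)+N(\xv,\tv')(w-\E W)$. Thus, $\E W\geq w$. Finally, $\langle\xv,\tilde\sigma\rangle\geq\langle\xv,\sigma\rangle=2W-n$ by the choice of the sets $Z_r$.
\end{proof}

We next compare the skips with the reference law $P_0$ under which they are independent and geometric with mean $1/p$. Let
\[
f_d(T):=\binom{T}{d-1}p^{d-1}(1-p)^{T-d+1}.
\]
Since $p\leq1/2$, the standard binomial estimates give an absolute constant $C_1$ such that
\begin{equation}
f_d(T)\leq C_1/\sqrt d\ \text{ for all }T,\qquad f_d(T)\leq C_1e^{-cd}\ \text{ if }pT\leq d/2.
\label{eq:fd}
\end{equation}
With $D$ denoting relative entropy in nats, we set
\[
\xi:=\ln\frac{C_1}{\sqrt d\,f_d(T_*)}\geq0,\qquad K:=D(\gv\,\|\,P_0)+\E\xi.
\]

We also fix a deterministic sign vector close to $\tilde\sigma$. Take $\sgn0=1$. Each of $\sigma_i$ and $\tilde\sigma_i$ differs from $\sgn\phi_i$ with probability at most $1-|\phi_i|$. By averaging over an independent copy of $\sigma$, there is a vector $\mv\in\{\pm1\}^n$ with at most $b$ sign changes such that
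\begin{equation}
\E\,|\{i:\tilde\sigma_i\neq m_i\}|\leq2\Psi/p.
\label{eq:disagree}
\end{equation}
We call these coordinates \emph{disagreements}. They include all of every $Z_r$ and every $i$ with $\sigma_i\neq m_i$.

\begin{lemma}[Number of runs and relative entropy]
\label{lem:runs}
We have $b\leq C\Omega$ and $K\leq C\Omega$. In particular, $\Omega\geq c_1$ for an absolute constant $c_1>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:sums}, the likelihood ratio of $\gv$ with respect to $P_0$ is
\[
\frac{f_d(T_*)}{N(\xv,\tv')\,p^{l-1}(1-p)^{W-l+1}}.
\]
Also, \eqref{eq:sums} gives $N(\xv,\tv')\geq(d/n)N(\xv,\tv)\geq\binom wl\,p/(2b+2)$, and Stirling's formula gives $\binom wlp^l(1-p)^{w-l}\geq c/\sqrt l$. Taking the expected logarithm, we obtain
\begin{equation}
K\leq2\Delta+\ln(b+1)+\tfrac12\ln(l/d)+C\leq2\Delta+C_2b
\label{eq:Kupper}
\end{equation}
for an absolute constant $C_2$.

Now let $j$ be the letter of an outer run that is nearest to the central run. There are $b$ such letters. Given all other letters of $\tv'$, the coordinate $I_j$ is uniform on the $\nu$ coordinates of the right sign in $(I_{j-1},I_{j+1})$, and $g_j$ is uniform on $[\nu]$. At the $a$th of these coordinates, counted from the outside, $\sigma$ has the sign of the run if $g_j\geq a$ and the opposite sign otherwise. Hence, the conditional expected number of disagreements in $(I_{j-1},I_{j+1})$ is at least
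\[
\frac1\nu\sum_{a=1}^{\nu}\min\{a-1,\nu-a+1\}\geq\frac{\nu-1}{4},
\]
which is the conditional mean of $(g_j-1)/2$. Each coordinate lies in at most two of these intervals. Thus, \eqref{eq:disagree} gives $p\sum_j\E g_j\leq8\Psi+pb$, where the sum is over the $b$ letters.

A positive integer variable with mean $\mu$ has entropy at most $\ln(e\mu)$, so $D(g_j\,\|\,P_0)\geq-\ln(ep\,\E g_j)$. Since $P_0$ is a product law, Jensen's inequality gives
\[
K\geq-b\ln\bigl(e(8\Psi/b+p)\bigr).
\]
By \eqref{eq:Kupper}, either $\Delta\geq b$ or $8\Psi/b+p\geq e^{-C_2-3}$. As $p$ is small, both cases give $b\leq C\Omega$. Then \eqref{eq:Kupper} gives $K\leq C\Omega$.
\end{proof}

The bound $b\leq C\Omega$ controls the cost of $\phi$ at each level separately. Summing it over the levels would lose a factor of order $\ln(n\rho^2)$. The next lemma, proved in the Appendix, avoids this loss.

\begin{lemma}[Cost of the profile]
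\label{lem:cost}
We have $V(\phi)\leq C\Omega\ln\kappa$.
\end{lemma}

The reason is that the end of a long run is spread over many coordinates, unless $K$ is large. A short opposite run placed there is averaged out in $\phi$. A long opposite run placed there creates many disagreements.

\subsection{Counting the Words}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:count}]
Apply Lemma~\ref{lem:profiles} with $y=c_1\kappa/8$. Suppose that some $\xv\in\mathcal B(w)$ satisfies \eqref{eq:good}, and take the profile of Section~\ref{ssec:profile}. Since $\lambda/p\geq\kappa$, Lemmas~\ref{lem:corr}--\ref{lem:cost} give
\[
\frac{\kappa\Omega}{4}\leq\frac{2\lambda\Delta}{p}+\frac{\kappa\Psi}{4}\leq C_0V(\phi)+y\leq C\Omega\ln\kappa+\frac{\kappa\Omega}{8}.
\]
This is impossible for large $\kappa$. Hence, $|\mathcal B(w)|\leq Ce^{-c_1\kappa/8}M(w)$.
\end{IEEEproof}

\section{Analysis of Long Tags}
\label{sec:long}

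In this section, we show that a single word in a random order has a frequent nonconstant pattern with nonvanishing probability once $l$ reaches the order of $n\rho^2$. Let $\xv$ have $w=n(1+\rho)/2$ plus signs, where $0\leq\rho<1$. We call $\xv$ \emph{tight} if $N(\xv,\tv)\leq\binom nlR_{n,l}(w)$ for every $\tv\in\{\pm1\}^l$. By \eqref{eq:sub} and \eqref{eq:ord}, $\PSsub=\PSord$ requires every most imbalanced codeword to be tight, with its majority bit written as plus.

\begin{lemma}[A necessary condition]
\label{lem:pairs}
If $l\geq2$, $l>\rho n$, and $\xv$ is tight, then $N(\xv,{+}{-})=N(\xv,{-}{+})$.
\end{lemma}

\begin{proof}
Since $n-w\geq w-l+1$, the term $a=l-1$ in \eqref{eq:ord} is at least the term $a=l$, which is at least the term $a=0$. Hence, the maximum is attained at some $a$ with $0<a<l$. This term is an average, so tightness forces all patterns with $a$ plus signs to have the same count. Now sum $N(\tv,{+}{-})-N(\tv,{-}{+})$ over all embeddings of all such patterns $\tv$. Reversing the patterns shows that the sum is zero. Counting by pairs of coordinates shows that it equals $\binom{w-1}{a-1}\binom{n-w-1}{l-a-1}$ times $N(\xv,{+}{-})-N(\xv,{-}{+})$. Both binomial coefficients are positive because the $a$th term is positive.
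\end{proof}

\begin{proposition}[One word in a random order]
\label{prop:long}
Let $\xv$ be uniform among the words with $w$ plus signs. Consider a sequence of parameters with $l\to\infty$, $l<n$, and $\rho\leq0.9$.
\begin{enumerate}
\item[(a)] If $n\rho^2/l$ is bounded, then $\limsup\Pr\{\xv\text{ is tight}\}<1$.
\item[(b)] If $n\rho^2/l\to0$, then $\Pr\{\xv\text{ is tight}\}\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By passing to subsequences, we may treat the cases below separately.

Suppose first that $l>\rho n$. Condition on the unordered contents of each pair of coordinates $\{2i-1,2i\}$. Then $N(\xv,{+}{-})-N(\xv,{-}{+})$ is a constant plus one independent uniform sign for each mixed pair. The number of mixed pairs tends to infinity in probability. Hence, the difference vanishes with probability tending to zero, and Lemma~\ref{lem:pairs} applies.

Now suppose that $l\leq\rho n$, so that tightness means $N(\xv,\tv)\leq\binom wl$ for all $\tv$. For $0\leq a\leq w$, let $z_a$ be the number of minus signs preceded by exactly $a$ plus signs. These variables are exchangeable. The pattern whose only minus sign is its $j$th letter has $\binom{w+1}{l}X_j$ embeddings, where
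\[
X_j:=\sum_a\omega_{j,a}z_a,\qquad\omega_{j,a}:=\binom{a}{j-1}\binom{w-a}{l-j}\Big/\binom{w+1}{l}.
\]
Thus, tightness requires $X_j<1$ for all $j$. Note that $\omega_{j,\cdot}$ is the law of the $j$th element of a uniform $l$-subset of $\{0,\ldots,w\}$. In particular, $\omega_{j,a}\leq q:=l/(w+1)=\omega_{1,0}$.

If $q$ is bounded away from zero, then the first $\lceil1/q\rceil$ coordinates are all minus with probability bounded away from zero, and this gives $X_1\geq1$. This case does not arise in (b), since $q\leq2\rho$ and $\rho^2\leq n\rho^2/l$.

Finally, let $q\to0$, so that $\rho\to0$. We have $\Pr\{z_a\geq i\}\leq2^{-i}$, and any two of the $z_a$ converge in law to independent geometric variables of mean $1$ and variance $2$. Hence, the list $(z_a)$ has $m_2\to2$ and bounded $m_3$, in probability. For fixed $j$, we have $\omega_{j,a}/q\to\gamma_j(u):=u^{j-1}e^{-u}/(j-1)!$ when $qa\to u$. Since $\omega_{j,a}/q\leq1$, bounded convergence gives
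\[
\frac1q\sum_a\omega_{j,a}\omega_{j',a}\to\int_0^\infty\gamma_j\gamma_{j'}\,du=\binom{j+j'-2}{j-1}2^{1-j-j'}.
\]
Centering the weights changes the left-hand side by $1/l$. Let $\bar z=(n-w)/(w+1)$. We apply \eqref{eq:clt} to linear combinations, conditionally on the multiset of the $z_a$. It shows that any finitely many of the variables $(X_j-\bar z)/\sqrt{2q}$ converge jointly to centered normal variables $\zeta_j$ with these covariances.

We have $(1-\bar z)/\sqrt{2q}\leq C\sqrt{n\rho^2/l}$. Taking $j=1$ proves (a). In (b), the upper limit of the probability of tightness is at most $\Pr\{\zeta_j\leq0\text{ for all }j\in\mathcal J\}$ for every finite set $\mathcal J$. For fixed $j$, the correlation of $\zeta_j$ and $\zeta_{j'}$ tends to zero as $j'\to\infty$. Hence, a sufficiently sparse $\mathcal J$ of any given size makes this probability at most $2^{1-|\mathcal J|}$, which proves (b).
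\end{proof}

\section{Random and Structured Subcodes}
\label{sec:codes}

In this section, we apply the preceding results to the two selectors.

\subsection{The Threshold for Random Subcodes}

\begin{theorem}[When the secret order helps]
\label{thm:main}
Let $\Csub$ be a random $(n,l_s)$ subcode with $l_s\leq n/2$, and let $1\leq l_t<n$. There are absolute constants $c,C>0$ such that
\begin{equation}
\Pr\{\PSsub=\PSord\}\geq1-Ce^{-cl_s/l_t}.
\label{eq:main}
\end{equation}
Along any sequence of such parameters with $l_s\to\infty$, this probability tends to one if and only if $l_t/l_s\to0$, and it tends to zero if $l_t/l_s\to\infty$.
\end{theorem}

\begin{proof}
Write $k=l_s$. For \eqref{eq:main}, we may assume that $k/l$ is large. The conditioning event in the definition of a random subcode has probability at least $1-2^{k+1-n}\geq1/2$. Hence, it suffices to bound the failure events below for an unconditioned matrix. Then the codewords of the $2^k-1$ nonzero sources are uniform and pairwise independent.

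Let $\mu(v)=(2^k-1)2^{-n}M(v)$ be the expected number of these codewords with at least $v$ plus signs. Let $\gamma=c_2k/l$ for a small constant $c_2\leq1/4$, and let $w=n(1+\rho)/2$ be the largest integer with $\mu(w)\geq e^\gamma$. Then $\rho\geq0$. The bound $2^{-n}M(w)\leq e^{-n\rho^2/2}$ gives $n\rho^2\leq2k\ln2$, so $\rho<0.84$. Consequently, $\mu(w)\leq C\mu(w+1)\leq Ce^\gamma$. The standard lower bound $2^{-n}M(w)\geq ce^{-Cn\rho^2}$ then gives $n\rho^2\geq ck$, with $c$ independent of $c_2$.

By Chebyshev's inequality, some codeword has at least $w$ plus signs, except with probability at most $e^{-\gamma}$. By Theorem~\ref{thm:count}, the expected number of codewords in $\mathcal B(w)$ is at most $Ce^{-ck/l}\mu(w)\leq Ce^{-\gamma}$, provided that $c_2$ is small enough. Outside these two events, the maximum in \eqref{eq:sub} is attained by a constant pattern. A constant pattern has the same probability under both selectors. Hence, $\PSsub\leq\PSord$, and \eqref{eq:ord} gives \eqref{eq:main}.

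Now let $k\to\infty$. The union bound gives $n\rho(\Csub)^2\leq3k/2$, and hence $\rho(\Csub)\leq0.9$, with probability tending to one. The ensemble is invariant under coordinate permutations. Thus, we may draw the subcode, choose a most imbalanced codeword, and then permute the coordinates uniformly. If $l/k$ is bounded away from zero along a subsequence, Proposition~\ref{prop:long}(a) shows that the probability of equality does not tend to one. If $l/k\to\infty$, Proposition~\ref{prop:long}(b) shows that it tends to zero.
\end{proof}

For instance, take $l_s=n/2$ and $l_t=\varepsilon n$ for a small fixed $\varepsilon>0$. The key of the ordered selector has $\Theta(l_t\log n)$ bits, whereas that of the subset selector has $O(l_t\log(1/\varepsilon))$ bits. For all but a fraction $Ce^{-c/\varepsilon}$ of the subcodes, the shorter key gives the same deception probabilities.

\subsection{Coordinate Orders of a Given Subcode}

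Let $A_v$ be the number of codewords of weight $v$, and let $w=n(1+\rho(\Csub))/2$. We compare the weight distribution with the binomial one through
\[
\beta(\Csub):=M(w)\max_{v\geq1}A_v\Big/\binom nv\ \geq1.
\]

\begin{corollary}[A condition on the weight distribution]
\label{cor:given}
Suppose that $0<\rho=\rho(\Csub)\leq0.9$. The fraction of coordinate orders with $\PSsub>\PSord$ is at most $C\beta(\Csub)e^{-cn\rho^2/l_t}$. In particular, for a suitable absolute constant $C$, some order has $\PSsub=\PSord$ whenever $n\rho^2\geq Cl_t\ln(2\beta(\Csub))$.
\end{corollary}

\begin{proof}
Since $\beta(\Csub)\geq1$, we may assume that $n\rho^2/l$ is large. Strict inequality requires a nonzero codeword in $\mathcal B(w)$. Under a uniform order, a given word of weight $v$ is a codeword with probability $A_v/\binom nv$. The claim follows from the union bound and Theorem~\ref{thm:count}.
\end{proof}

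The next result extends the exhaustive search at length $8$ in \cite[Sec.~VII-A]{LM} to every length.

\begin{corollary}[The first-order RM subcode]
\label{cor:rm}
Let $n=2^m$, and let the generator matrix of $\Csub$ have each vector of $\mathbb F_2^m$ as a column. For $2\leq l_t<n$, every coordinate order has $\PSsub>\PSord$.
\end{corollary}

\begin{proof}
The nonzero codewords are balanced, and in sign form they are the nontrivial characters of $\mathbb F_2^m$. For a balanced word, $N(\xv,{+}{-})-N(\xv,{-}{+})=-\sum_ii\,x_i$. By Lemma~\ref{lem:pairs}, equality would make the map from a column to its position orthogonal to every nontrivial character. This map would then be constant, which is impossible.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In this paper, we find the tag length at which a secret reading order starts to lower the substitution probability of a random linear subcode of rate at most $1/2$. With high probability, the secret order has no effect when the tag is much shorter than the source, and it gives a strict improvement when the tag is much longer. Our constants are not optimized, so \eqref{eq:main} gives no numerical guarantee at short lengths, such as the $(128,7)$ example of \cite{LM}. We also do not estimate the size of the improvement above the threshold. One open problem is to find the limiting probability of equality when $l_t/l_s$ converges to a positive constant. Another is to decide how far the threshold moves when the coordinate order of a random subcode is optimized.

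\appendices

\section{Proof of Lemma~\ref{lem:cost}}

We keep the notation of Section~\ref{ssec:profile} and use Lemma~\ref{lem:runs} throughout. We have $\tilde\sigma=\epsilon_*+\sum_r\delta_r$, where the sum is over the outer runs. For a left run,
\[
\delta_r(i):=\epsilon_r\bigl(\mathbf1\{i\leq Y_r-|Z_r|\}+\mathbf1\{i\leq Y_r\}\bigr),
\]
and for a right run $\delta_r$ is the mirror image. Each $\delta_r$ has total variation at most $2$. Hence, the total variation of $\phi$ is at most $2b$, and so is the sum of its oscillations at any one level.

We index a level by the real number $L$ with $n2^{-h}=L^{18}/p$. Let $L_0$ be a large absolute constant. At most $C\ln\kappa$ levels have $L<L_0$. Together with the total variation, they contribute at most $C\Omega\ln\kappa$ to $V(\phi)$. We show that all other levels together contribute at most $C\Omega$. We give the argument for the left runs. The right runs are treated in the same way after reversing the coordinates.

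\emph{Step 1: Change of measure.} Let $\Lambda_r$ be the logarithm of the ratio between the conditional probability of $T_r$ given $T_1,\ldots,T_{r-1}$ and its probability under $P_0$. The chain rule and data processing give $\sum_r\E\Lambda_r\leq K$. Since $\E e^{-\Lambda_r}\leq1$, the negative part of $\Lambda_r$ has mean at most one. Hence,
\begin{equation}
\sum_r\E\Lambda_r^+\leq K+b\leq C\Omega.
\label{eq:llr}
\end{equation}
Let $\mathcal R$ be a set of left runs with first element $r_0$. Let $\mathcal E$ be an event determined by $(T_r)_{r<r_0}$ and $(T_r)_{r\in\mathcal R}$. Suppose that it has $P_0$-probability at most $\eta$ for every possible value of $(T_r)_{r<r_0}$. Then, for every $u$,
\begin{equation}
\Pr\{\mathcal E\}\leq e^u\eta+\Pr\Bigl\{\sum_{r\in\mathcal R}\Lambda_r>u\Bigr\}.
\label{eq:change}
\end{equation}
To see this, draw the $T_r$ in order, using $P_0$ for $r\in\mathcal R$ and the true conditional law otherwise, with any law after an impossible history. This hybrid law gives $\mathcal E$ probability at most $\eta$. The true law has density $\exp\sum_{r\in\mathcal R}\Lambda_r$ with respect to it.

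\emph{Step 2: Test points.} Fix a level with $L\geq L_0$. Call a cell \emph{crowded} if it contains more than $L$ coordinates $i$ with $m_i\neq m_{i+1}$. We discard the crowded cells and their neighbors, whose oscillations sum to at most $6b/L$. For each remaining interior cell $\mathcal D$, choose coordinates with $\osc_{\mathcal D}\phi=\phi(i_{\mathcal D}^+)-\phi(i_{\mathcal D}^-)$, and define the linear functional
\[
F(\psi):=\sum_{\mathcal D}\bigl(\psi(i_{\mathcal D}^+)-\psi(i_{\mathcal D}^-)\bigr).
\]
The remaining oscillations sum to $F(\phi)=\sum_r\E F(\delta_r)$. The \emph{test points} are the coordinates $i_{\mathcal D}^\pm$ and the sign changes of $\mv$ in all uncrowded cells. They are deterministic, and an interval of length $L^8/p$ contains at most $3L$ of them.

\emph{Step 3: Regular runs.} Call a run \emph{short} if its length is below $4L^2$, and \emph{huge} if its length is at least $L^{16}$. Call a left run \emph{regular} if
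\[
p|Z_r|\leq L^2\quad\text{and}\quad d_r/2-L^2\leq pT_r\leq2d_r+L^2.
\]
Call the central run regular if $pT_*\geq d/2-L^2$. The expected number of irregular runs is at most $C\Omega/L^2$. For the condition on $Z_r$, this follows from \eqref{eq:disagree}. The condition on $T_r$ fails with $P_0$-probability at most $2e^{-cL^2}$, so \eqref{eq:change} with $u=cL^2/2$, Markov's inequality, and \eqref{eq:llr} apply. If the central run is irregular, then $d>2L^2$, and \eqref{eq:fd} gives $\xi\geq cL^2$, while $\E\xi\leq K$.

Every suffix of $J_r$ longer than $Z_r$ has a majority of sign $\epsilon_r$. Hence, a regular left run has the following properties.
\begin{enumerate}
\item[(i)] $|J_r|\leq(4d_r+2L^2)/p$. In particular, $|J_r|\leq18L^2/p$ if the run is short.
\item[(ii)] A suffix of $J_r$ with $y$ coordinates has at least $(y-L^2/p)/2$ coordinates with $x_i=\epsilon_r$.
\end{enumerate}
Also, the interval of a regular run that is not short has at least $L^2/p$ coordinates. This includes the central run.

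\emph{Step 4: Groups.} Scan the left runs from the left and divide them into consecutive groups. A group is \emph{full} if it has $\lfloor L\rfloor$ runs. We start a new group at each huge run and after each full group. This division depends only on $\tv$ and $L$. For a group $\mathcal G$, let $\delta_{\mathcal G}=\sum_{r\in\mathcal G}\delta_r$. Call $\mathcal G$ regular if its runs and the run that follows it are all regular. We always have $|F(\delta_{\mathcal G})|\leq2L$, so the irregular groups contribute at most $C\Omega/L$ in expectation.

Only the first run of a group can be huge. By (i), the jumps of a regular group lie in an interval of length $5L^{17}/p$, which is much shorter than a cell. The values of $\delta_{\mathcal G}$ lie in an interval of length $2$. Hence, $|F(\delta_{\mathcal G})|\leq4$ for a regular group. At most $Cb/L$ groups are full or follow a full group, and when regular they contribute at most $C\Omega/L$. If the first group is regular and does not start with a huge run, then its jumps lie inside the first cell, and it contributes zero.

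Every other group starts with a huge run $r_0$ and is not full. It is therefore followed by a huge run, possibly the central one, which is at least as long as $r_0$. Fix such a group, and assume by symmetry that $\epsilon_{r_0}=+1$. Among its runs and the run that follows it, let $r_1$ be the first minus run that is not short, if there is one. Let $\mathcal S$ be the set of plus runs of the group before $r_1$, or all its plus runs if $r_1$ does not exist. We say that the group \emph{hits} if $Y_r$ is within $L^4/p$ of a test point for some $r\in\mathcal S$.

\emph{Step 5: Regular groups that do not hit.} Suppose first that $r_1$ does not exist. Then the following run is a plus run, and the group splits into pairs $(r,r+1)$ with $r\in\mathcal S$ and $r+1$ short. Each $\delta_r+\delta_{r+1}$ is supported within $18L^2/p$ of $Y_r$. Hence, $\delta_{\mathcal G}$ vanishes at all test points, and $F(\delta_{\mathcal G})=0$.

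Now suppose that $r_1$ exists, and let $r$ be the last run in $\mathcal S$ that is not short. All runs between $r$ and $r_1$ are short. Thus, the window of radius $L^4/p$ around $Y_r$ contains at least $L^2/p$ coordinates from the interval of each of $r$ and $r_1$. If the window meets a crowded cell, then all jumps of the group lie in discarded cells, and $F(\delta_{\mathcal G})=0$. Otherwise, $\mv$ is constant on the window, and one of the two intervals contains at least $L^2/p$ disagreements. Each run is used in this way by at most two left groups. By \eqref{eq:disagree}, these groups contribute at most $C\Omega/L^2$ in expectation.

\emph{Step 6: Regular groups that hit.} Let $a(y)$ be the number of coordinates $i\leq y$ with $x_i=+1$. Call a test point $i$ \emph{rich} if $a(i)-a(i-L^8/p)\geq L^8/(3p)$. Let $\Gamma$ be the set of integers within $2L^4/p$ of $a(i)$ for some rich test point $i$. Rich points whose values of $a$ differ by less than $L^8/(3p)$ are within $L^8/p$ of each other. By Step~2, an interval of length $L^8/(4p)$ therefore contains at most $CL^5/p$ elements of $\Gamma$.

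Let $\mathcal R$ be the set of runs in $\mathcal S$ that are not short. For $r\in\mathcal S$, define
\[
B_r:=a(Y_{r_0-1})+\sum_{r'\in\mathcal R,\ r'\leq r}T_{r'}.
\]
Suppose that the group is regular and that $Y_r$ is within $L^4/p$ of a test point $i$. The runs from $r_0$ to $r$ that are outside $\mathcal R$ are short, so $|a(Y_r)-B_r|\leq18L^3/p$. Hence, $|a(i)-B_r|\leq2L^4/p$. Since $r_0$ is huge and regular, the window of length $L^8/p$ ending at $Y_r$ is a union of suffixes of $J_{r_0},\ldots,J_r$. By (i) and (ii), it contains at least $(L^8-19L^3)/(2p)$ plus signs. Thus, $i$ is rich and $B_r\in\Gamma$.

Under $P_0$, the variable $T_{r_0}$ is negative binomial. Its mass function $y\mapsto pf_{d_{r_0}}(y-1)$ is unimodal, and it is at most $Cp/L^8$ by \eqref{eq:fd}. Partition the line into intervals of length $L^8/(4p)$. By unimodality, the maxima of the mass function on these intervals sum to at most $Cp/L^8$. Hence, $T_{r_0}$ lies in any given translate of $\Gamma$ with $P_0$-probability at most $CL^{-3}$. Each $B_r$ is $T_{r_0}$ plus terms that are independent of it under $P_0$. Therefore, the event that $B_r\in\Gamma$ for some $r\in\mathcal S$ satisfies the hypothesis of \eqref{eq:change} with $\eta=CL^{-2}$. Taking $u=\ln L$ gives
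\[
\Pr\{\mathcal G\text{ is regular and hits}\}
\leq\frac CL+\Pr\bigl\{\Lambda_{r_0}>\tfrac12\ln L\bigr\}+\frac{2}{\ln L}\sum_{r\in\mathcal R\setminus\{r_0\}}\E\Lambda_r^+.
\]
The runs in the last sum are neither short nor huge.

\emph{Step 7: Summing over the levels.} By Steps~2--6, the discarded cells and the left runs contribute at most
\[
\frac{C\Omega}{L}+C\sum_r\Pr\bigl\{\Lambda_r>\tfrac12\ln L\bigr\}+\frac{C}{\ln L}\sum_{r:\,4L^2\leq d_r<L^{16}}\E\Lambda_r^+
\]
at level $L$. As the level varies, $\ln L$ runs through an arithmetic progression with difference $(\ln2)/18$ whose terms are at least $\ln L_0$. Hence, the first term sums to at most $C\Omega$. For each $r$, the probabilities in the second term sum to at most $C\E\Lambda_r^+$. A run $r$ appears in the third term at no more than $C\ln d_r$ levels, and $\ln L>(\ln d_r)/16$ at each of them. Its total coefficient is therefore at most $C$. By \eqref{eq:llr}, the sum over all levels with $L\geq L_0$ is at most $C\Omega$. \hfill\IEEEQED

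\end{document}
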